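\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\rest}{rest}

\begin{document}

\title{LP decoding of expander codes: the staircase below expansion $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $(c,\epsilon,\delta)$-expander code of length $n$, each bit lies in $c$ parity checks, and any $k\le\delta n$ bits meet at least $\epsilon ck$ checks. Viderman (2012), sharpening a theorem of Feldman et al., showed that for $\epsilon>2/3$ LP decoding corrects $\Omega(\delta n)$ errors, whatever the degrees of the checks.

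We determine how the worst-case radius of LP decoding depends on the maximum check degree $d$, for every fixed $1/2<\epsilon\le 2/3$. The value $2/3$ is the first of infinitely many thresholds $\epsilon_m=1/(1+2^{-1/m})$. The radius is $\Theta(\delta n/d^{m})$ for $\epsilon_{m+1}<\epsilon<\epsilon_m$, and $\Theta(\delta n/d^{m-1/2})$ for $\epsilon=\epsilon_m$. In particular it is $\Theta(\delta n/\sqrt d)$ at expansion exactly $2/3$. The worst case is over all $c$ and $\delta$. It is attained by $(c,d)$-regular codes, with $c$ constant between the thresholds and growing with $d$ at the thresholds. Between the thresholds, no deterministic anonymous message-passing decoder that works from the syndrome has a better exponent.
\end{abstract}

\section{Introduction}
Expander codes can be decoded efficiently from adversarial errors, and the proofs use a single property of the Tanner graph: every set $S$ of at most $\delta n$ variable nodes, each of degree $c$, has at least $\epsilon c|S|$ neighbors. For $\epsilon>1/2$ this property makes the minimum distance larger than $\delta n$. This paper is about how much of that distance the linear programming (LP) decoder of Feldman, Wainwright and Karger \cite{FWK05} can use.

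Sipser and Spielman \cite{SS96} corrected $\Omega(\delta n)$ errors for $\epsilon>3/4$ by flipping bits. Feldman et al.\ \cite{FMSSW07} proved that LP decoding corrects about $\frac{3\epsilon-2}{2\epsilon-1}\delta n$ errors for $\epsilon>\frac23+\frac1{3c}$, and Kelley and Sridhara \cite{KS07} gave a proof in terms of pseudocodewords. Viderman \cite{Vid12} removed the term $\frac1{3c}$, and asked whether a constant fraction of errors can be corrected in polynomial time for every $\epsilon>1/2$. With other decoders, he corrected a constant fraction of errors for $\epsilon>\frac23-\frac1{6c}$, and $n^{\Omega(1)}$ errors for $\epsilon>1/2$ \cite{Vid13}. Chen, Cheng, Li and Ouyang \cite{CCLO23} enlarged the decoding radius for $\epsilon>3/4$. The Tanner code decoders of \cite{COSS24,GZ25} need inner codes stronger than a parity check.

The radius in \cite{Vid12} has two notable features. It does not involve the degrees of the check nodes, and it vanishes at $\epsilon=2/3$. We ask what takes its place at this point and below it.
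\begin{quote}
\emph{If the check degrees are at most $d$, what fraction of $\delta n$ is LP decoding guaranteed to correct, as a function of $d$?}
\end{quote}
The answer is a power of $d$ whose exponent is a step function of $\epsilon$. It jumps by one at each of the points
\[
\epsilon_m=\frac1{1+2^{-1/m}},\qquad \epsilon_1=\tfrac23,\quad \epsilon_2=2-\sqrt2\approx0.586,\quad \epsilon_3\approx0.558,\quad\dots,
\]
which decrease to $1/2$. At a jump it takes the middle value. Up to factors that depend only on $\epsilon$, the first few cases are as follows.
\[
\begin{array}{c|cccccc}
\text{expansion} & (\epsilon_1,1) & \epsilon_1 & (\epsilon_2,\epsilon_1) & \epsilon_2 & (\epsilon_3,\epsilon_2) & \epsilon_3\\ \hline
\text{radius} & \delta n & \delta n/d^{1/2} & \delta n/d & \delta n/d^{3/2} & \delta n/d^{2} & \delta n/d^{5/2}
\end{array}
\]
The first column is the range of \cite{Vid12}. To our knowledge, the order in $d$ had not been determined for any $1/2<\epsilon\le2/3$. For bounded $d$ every entry is linear in $n$, which is what the question in \cite{Vid12} asks for; our subject is the exact order. Vontobel and Koetter \cite{VK06} showed that LP decoding cannot correct more than $n/d$ errors when all checks have degree $d$. Such graphs have $\delta=O(1/d)$, so that bound does not separate the radius from $\delta n$.

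The thresholds have a simple source. Let $\lambda=\epsilon/(1-\epsilon)$. The large coordinates of a pseudocodeword must be balanced at their checks by other coordinates, which may be smaller by a factor of about $d$. Expansion makes the accumulated mass grow by a factor $\lambda$ with each new scale, until the number of coordinates exceeds $\delta n$. Decoding succeeds if the mass more than doubles before then, and $\epsilon_m$ is the solution of $\lambda^m=2$. At $\epsilon=\epsilon_m$ this count ends in a tie. The tie is broken by collisions among the smallest coordinates, and these produce the factor $\sqrt d$.

The same exponents limit other decoders. Between the thresholds, we show that they cannot be improved by belief propagation, min-sum, or any other deterministic message-passing decoder that works from the syndrome and treats all nodes alike. We make no claim about arbitrary polynomial-time decoders.

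\section{Preliminaries}
A \emph{Tanner graph} is a bipartite graph $G=(L,R,E)$ with variable nodes $L=[n]$, check nodes $R$, and no isolated nodes. Its code consists of the words of $\F_2^n$ that have even parity on the neighborhood of each check. We write $N(S)$ for the set of neighbors of $S$. The graph is \emph{$(c,d)$-regular} if all variables have degree $c$ and all checks have degree $d$. Its code then has rate at least $1-c/d$.

\begin{definition}[Expanders]
Let $0<\epsilon,\delta<1$. A Tanner graph is a \emph{$(c,\epsilon,\delta)$-expander} if all its variables have degree $c$, and $|N(S)|\ge\epsilon c|S|$ for each $S\subseteq L$ with $|S|\le\delta n$.
\end{definition}

Throughout, $1/2<\epsilon<1$, and we put
\[
\eta=1-\epsilon,\qquad \lambda=\epsilon/\eta .
\]
Note that $\lambda^m$ is less than, equal to, or greater than $2$ according as $\epsilon$ is less than, equal to, or greater than $\epsilon_m$. For a nonnegative vector $x$ we write $x(S)=\sum_{i\in S}x_i$ and $\|x\|=x(L)$. The vector $(x-t)_+$ has coordinates $\max\{x_i-t,0\}$. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\epsilon$.

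LP decoding always refers to the linear program of \cite{FWK05} for the given Tanner graph. It \emph{corrects} a set $U\subseteq L$ of errors if the transmitted codeword is the unique optimum after the bits in $U$ are flipped.

\begin{definition}[Worst-case radius]
Let $\rho(\epsilon,d)$ be the supremum of the numbers $\rho$ with the following property. For all $c,\delta,n$, LP decoding corrects every set of at most $\rho\delta n$ errors on every $(c,\epsilon,\delta)$-expander with $n$ variables and check degrees at most $d$.
\end{definition}

\section{Main Results}
Our starting point is the following theorem.

\begin{theorem}[\cite{Vid12}]\label{thm:vid}
Let $\epsilon>2/3$, with $\epsilon c$ an integer. On every $(c,\epsilon,\delta)$-expander, LP decoding corrects $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors.
\end{theorem}

We treat the rest of the range $\epsilon>1/2$.

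\begin{theorem}[Main Theorem]\label{thm:main}
Fix $1/2<\epsilon\le2/3$. As $d\to\infty$,
\[
\rho(\epsilon,d)=
\begin{cases}
\Theta(d^{-m}) & \text{if } \epsilon_{m+1}<\epsilon<\epsilon_m,\\
\Theta(d^{-(m-1/2)}) & \text{if } \epsilon=\epsilon_m .
\end{cases}
\]
The same holds if only $(c,d)$-regular graphs with $c\le d/2$ are allowed in the definition of $\rho$.
\end{theorem}

Theorem \ref{thm:main} is the combination of the next two statements.

\begin{theorem}[Decoding]\label{thm:dec}
Let $G$ be a $(c,\epsilon,\delta)$-expander with check degrees at most $d$, where $d\ge4$.
\begin{enumerate}
\item If $m\ge0$ and $\epsilon>\epsilon_{m+1}$, then LP decoding corrects every set $U$ with
\[
|U|<\frac{1-2\lambda^{-m-1}}{6}\cdot\frac{\lfloor\delta n\rfloor}{d^{m}} .
\]
\item If $m\ge1$ and $\epsilon=\epsilon_m$, then LP decoding corrects every set $U$ with
\[
|U|\le\frac{2\epsilon-1}{17}\cdot\frac{\lfloor\delta n\rfloor}{d^{m-1/2}} .
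\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Tightness]\label{thm:tight}
Let $m\ge1$. In each case below there are $\delta>0$ and infinitely many $(c,d)$-regular $(c,\epsilon,\delta)$-expanders with an error set $U$ for which the transmitted codeword is not an optimum of the LP.
\begin{enumerate}
\item $\epsilon_{m+1}<\epsilon<\epsilon_m$, the degree $c$ is sufficiently large in terms of $\epsilon$, and $d\ge4$. Here $|U|=O(\delta n/d^m)$.
\item $\epsilon=\epsilon_m$, the degree $d$ is sufficiently large in terms of $\epsilon$, and $c=\lceil d^{2/3}\rceil$. Here $|U|=O(\delta n/d^{m-1/2})$.
\end{enumerate}
\end{theorem}

In the second case $c$ grows with $d$. We do not determine the exponent at $\epsilon=\epsilon_m$ when $c$ is held fixed.

Our last result concerns the following class of algorithms.

\begin{definition}[Message passing]\label{def:mp}
An \emph{anonymous message-passing decoder} is a deterministic algorithm that runs on $G$ in synchronous rounds. All variables start in the same state, and each check starts in a state given by its syndrome bit. In a round, each node sends along each edge a message determined by its state and by the previous message received on that edge. It then computes a new state from its old state and the multiset of incoming messages. Finally, each variable decides from its state whether to flip its bit.

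All variables follow the same rules, and so do all checks. The rules may depend on $G$ and on the round. The number of rounds and the size of the messages are unrestricted.
\end{definition}

This class contains parallel bit flipping \cite{SS96}. When messages are expressed relative to the received bits, it also contains Gallager's decoders, min-sum and belief propagation, run with the parallel schedule and with ties resolved in favor of the received bit (see the symmetry conditions in \cite{RU01}).

\begin{theorem}\label{thm:mp}
Let $m\ge1$ and $\epsilon_{m+1}<\epsilon<\epsilon_m$. There are $c$ and $\delta$, depending only on $\epsilon$, such that the following holds for all sufficiently large $d$. There are infinitely many $(c,\epsilon,\delta)$-expanders, with check degrees at most $d$ and rate at least $1/2$, that have a set of at most $mn/(d-1)^m$ errors which no anonymous message-passing decoder corrects.
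\end{theorem}

Section \ref{sec:cone} recalls the one fact about LP decoding that we need. Theorems \ref{thm:dec}, \ref{thm:tight} and \ref{thm:mp} are proved in Sections \ref{sec:dec}, \ref{sec:tight} and \ref{sec:mp}.

\section{The pseudocodeword criterion}\label{sec:cone}
The proofs in \cite{FMSSW07,Vid12} construct a solution of the dual LP. Like \cite{KS07}, we work with the primal. For a nonnegative vector $y$ and a check $j$, let
\[
\tp_j(y)=\max_{i\in N(j)}y_i,\qquad \rest_j(y)=y(N(j))-\tp_j(y).
\]

\begin{definition}[Pseudocodewords]
A nonnegative vector $x\in\mathbb{R}^n$ is a \emph{pseudocodeword} if $\rest_j(x)\ge\tp_j(x)$ for every check $j$.
\end{definition}

The pseudocodewords form the cone generated by the LP polytope at the zero codeword \cite{VK05}, and the success of the decoder does not depend on the transmitted codeword \cite{FWK05}. This gives the following standard criterion.

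\begin{theorem}[\cite{FWK05,VK05}]\label{thm:cone}
LP decoding corrects $U$ if and only if $x(U)<\|x\|/2$ for every nonzero pseudocodeword $x$. If some pseudocodeword has $x(U)>\|x\|/2$, then the transmitted codeword is not an optimum.
\end{theorem}

\section{Proof of Theorem \ref{thm:dec}}\label{sec:dec}
Let $K=\lfloor\delta n\rfloor$. The empty set is always corrected, so we may assume $K\ge1$. Put $\theta=2/K$. We begin with the weighted form of expansion that underlies the $\ell_1$ restricted isometry property of Berinde et al.\ \cite{BGIKS08}.

\begin{lemma}\label{lem:sparse}
If $y\ge0$ has at most $K$ nonzero coordinates, then
\[
\sum_j\tp_j(y)\ge\epsilon c\|y\|\qquad\text{and}\qquad\sum_j\rest_j(y)\le\eta c\|y\| .
\]
\end{lemma}
\begin{proof}
Let $S_t=\{i: y_i>t\}$. Then $\sum_j\tp_j(y)=\int_0^\infty|N(S_t)|\,dt\ge\epsilon c\int_0^\infty|S_t|\,dt=\epsilon c\|y\|$. The two sums in the lemma add up to $c\|y\|$.
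\end{proof}

Next we extend the second inequality to vectors of arbitrary support, by applying expansion to a random set. Uniformly random subsets were used in this way in \cite{CCLO23}. Here each variable is sampled according to its weight. Call a check $j$ \emph{heavy for $y$} if $\tp_j(y)\ge\theta$, and \emph{light} otherwise.

\begin{proposition}\label{prop:sample}
Let $y\ge0$ and $\|y\|\le1$. Then
\begin{equation}\label{eq:heavy}
\sum_{j\text{ heavy}}\rest_j(y)\le c\Big(\eta\|y\|+\frac1{2K}\Big).
\end{equation}
If $y$ is also a pseudocodeword, then
\begin{equation}\label{eq:light}
\sum_{j\text{ heavy}}\rest_j(y)+\frac1{4\theta}\sum_{j\text{ light}}\ \sum_{i\in N(j)}y_i^2\le c\Big(\eta\|y\|+\frac1{2K}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Write $y=\theta p+z$, where $p_i=\min\{1,y_i/\theta\}$ and $z=(y-\theta)_+$. Then $\|p\|\le K/2$, and $z$ has at most $K/2$ nonzero coordinates. Let $T$ contain each variable $i$ independently with probability $p_i$, and let $W_j=(|T\cap N(j)|-1)_+$. Since $|N(T)|\ge\epsilon c\min\{|T|,K\}$,
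\[
\sum_jW_j=c|T|-|N(T)|\le\eta c|T|+c(|T|-K)_+ .
\]
Let $Y=|T|-\|p\|$. We have $(|T|-K)_+\le(Y-K/2)_+\le Y^2/(2K)$ and $\E Y^2\le K/2$. Hence $\E(|T|-K)_+\le1/4$. We take expectations above, multiply by $\theta$, and add the bound of Lemma \ref{lem:sparse} for $z$. This gives
\[
\sum_j\big(\theta\,\E W_j+\rest_j(z)\big)\le c\Big(\eta\|y\|+\frac1{2K}\Big).
\]
All terms on the left are nonnegative.

If $j$ is heavy, then its largest neighbor is always in $T$, so $\E W_j=\rest_j(p)$. This neighbor maximizes $y$, $p$ and $z$ on $N(j)$. The term of $j$ therefore equals $\rest_j(y)$, which proves \eqref{eq:heavy}.

Now let $y$ be a pseudocodeword and let $j$ be light, so that $p=y/\theta$ on $N(j)$. For $i\in N(j)$ we have $p(N(j)\setminus\{i\})\ge p_i$. Thus $T$ contains a neighbor of $j$ other than $i$ with probability at least $1-e^{-p_i}\ge p_i/2$, independently of whether $i\in T$. Whenever $|T\cap N(j)|\ge2$ we have $W_j\ge|T\cap N(j)|/2$. It follows that $\E W_j\ge\frac14\sum_{i\in N(j)}p_i^2$, which proves \eqref{eq:light}.
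\end{proof}

For the rest of the section, fix a pseudocodeword $x$ with $\|x\|=1$, and let
\[
F(t)=\|(x-t)_+\|
\]
be its mass above level $t$. For every set $U$ and every $t\ge0$,
\begin{equation}\label{eq:U}
x(U)\le F(t)+t|U| .
\end{equation}

\begin{proposition}\label{prop:scales}
The function $F$ has the following properties.
\begin{enumerate}
\item If $t\ge\theta$, then $F(dt)\le F(t)/\lambda$.
\item If $\tau\ge0$ and $t\ge\max\{d\tau,\ \tau+\theta\}$, then $F(t)\le F(\tau)/\lambda+1/K$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\tau\ge0$, the number $\rest_j((x-\tau)_+)$ is nonnegative and is at least $\rest_j(x)-d\tau\ge\tp_j(x)-d\tau$. Hence
\begin{equation}\label{eq:shift}
\rest_j\big((x-\tau)_+\big)\ge\tp_j\big((x-d\tau)_+\big).
\end{equation}
For $t\ge\theta$ the vector $(x-t)_+$ has at most $K/2$ nonzero coordinates. By Lemma \ref{lem:sparse} and \eqref{eq:shift},
\[
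\epsilon cF(dt)\le\sum_j\tp_j\big((x-dt)_+\big)\le\sum_j\rest_j\big((x-t)_+\big)\le\eta cF(t).
\]
This is the first claim.

For the second, let $y=(x-\tau)_+$. A check with $\tp_j(x)>t$ is heavy for $y$, because $t\ge\tau+\theta$. It satisfies $\rest_j(y)\ge\tp_j((x-t)_+)$ by \eqref{eq:shift}, because $t\ge d\tau$. So Lemma \ref{lem:sparse} and \eqref{eq:heavy} give $\epsilon F(t)\le\eta F(\tau)+1/(2K)$. Divide by $\epsilon>1/2$.
\end{proof}

The second property, with $\tau=0$, gains a factor $\lambda$ without paying a factor $d$. This is the step that corresponds to Theorem \ref{thm:vid}.

\begin{proof}[Proof of Theorem \ref{thm:dec}, part 1]
Proposition \ref{prop:scales}(2) with $\tau=0$ gives $F(\theta)\le1/\lambda+1/K$. Applying Proposition \ref{prop:scales}(1) $m$ times, we get $F(d^m\theta)\le\lambda^{-m-1}+1/K$. For nonempty $U$, \eqref{eq:U} now yields
\[
x(U)\le\lambda^{-m-1}+\frac{3d^m|U|}{K}.
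\]
Under the stated bound on $|U|$ this is less than $1/2$, and Theorem \ref{thm:cone} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}, part 2]
Here $\lambda^m=2$. Let $\kappa=(2\epsilon-1)/17$, and suppose that $|U|\le\kappa K/d^{m-1/2}$ but $x(U)\ge1/2$. Then $U$ is nonempty, so $1/K\le\kappa/\sqrt d$. For $t\ge\theta$, inequality \eqref{eq:U} and Proposition \ref{prop:scales}(1) give
\[
\frac12\le F(d^{m-1}t)+d^{m-1}t|U|\le\frac\lambda2F(t)+\frac{2\kappa t}{\theta\sqrt d}.
\]
That is,
\begin{equation}\label{eq:tie}
\lambda F(t)\ge1-\frac{4\kappa t}{\theta\sqrt d}\qquad(t\ge\theta).
\end{equation}
We bound both sums in \eqref{eq:light} from below, for $y=x$. For the first, Lemma \ref{lem:sparse} and \eqref{eq:tie} give
\[
\sum_{j\text{ heavy}}\rest_j(x)\ge\sum_j\tp_j\big((x-\theta)_+\big)\ge\epsilon cF(\theta)\ge\eta c\Big(1-\frac{4\kappa}{\sqrt d}\Big).
\]

For the second, let $\tau=\theta/\sqrt d$ and $t=\theta\sqrt d$. Since $d\ge4$, Proposition \ref{prop:scales}(2) applies. Using \eqref{eq:tie} and $\lambda\le2\le\sqrt d$, we obtain
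\[
F(\tau)\ge\lambda F(t)-\lambda/K\ge1-5\kappa .
\]
Give each edge of $G$ the weight $x_i$ of its variable. The edges of weight more than $\tau$ have total weight at least $cF(\tau)$. By \eqref{eq:heavy}, the edges at heavy checks have total weight at most
\[
2\sum_{j\text{ heavy}}\rest_j(x)\le c(2\eta+\kappa).
\]
So the edges of weight more than $\tau$ at light checks have total weight at least $c(1-2\eta-6\kappa)=11\kappa c$. Therefore
\[
\frac1{4\theta}\sum_{j\text{ light}}\ \sum_{i\in N(j)}x_i^2\ge\frac{\tau}{4\theta}\cdot11\kappa c=\frac{11\kappa c}{4\sqrt d}.
\]

Substituting both bounds in \eqref{eq:light}, we get
\[
\eta-\frac{4\eta\kappa}{\sqrt d}+\frac{11\kappa}{4\sqrt d}\le\eta+\frac{\kappa}{2\sqrt d}.
\]
This says that $\eta\ge9/16$, whereas $\eta<1/2$. Hence $x(U)<1/2$, and Theorem \ref{thm:cone} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}\label{sec:tight}
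The constructions start from a set $D$ of $n_0$ variables. All other sets of nodes have sizes that are fixed rational multiples of $n_0$. We take $n_0$ large and divisible enough that these sizes are integers and all the divisibility conditions below hold. Bipartite graphs with the prescribed degrees then exist: list the variables cyclically, and give each check in turn as many consecutive variables as it needs.

Expansion inside $D$ comes from the following lemma about Gallager's ensemble \cite{Gal63}. Its proof, a union bound, is in Section \ref{sec:random}.

\begin{lemma}\label{lem:random}
Let $0<\gamma<1$, let $f$ and $t\ge2$ be integers with $\gamma f\ge2$, and let $t$ divide $n_0$. Put
\[
\alpha=\frac{\gamma}{12t}\quad\text{if }2^{\gamma f}\ge\frac{240t}{\gamma},\qquad\qquad\alpha=\frac{\gamma^2}{700t^2}\quad\text{otherwise}.
\]
Take $fn_0/t$ checks and a family, possibly empty, of disjoint sets of these checks, called bundles, each of size at least $f$. There is an $(f,t)$-regular graph between $n_0$ variables and these checks such that
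\[
|N(B)\cup J|\ge(1-\gamma)\big(f|B|+|J|\big)
\]
for every set $B$ of at most $\alpha n_0$ variables and every union $J$ of bundles, including $J=\emptyset$. Moreover, some $n_0/t$ of the checks have pairwise disjoint neighborhoods.
\end{lemma}

We call this graph a \emph{$(\gamma,f,t)$-graph}. There are no bundles unless we specify them. The lemma lets us ignore regularity on the check side.

\begin{proposition}\label{prop:regular}
Let $\epsilon\le2/3$ and $c\ge12$. Let $G$ have $n$ variables of degree $c$, where $d$ divides $n$, and check degrees at most $d$. Suppose that $|N(S)|\ge\epsilon c|S|$ whenever $|S|\le K_0$. Then $G$ is contained in a $(c,d)$-regular graph with the same property and with $(A+1)n$ variables, where $A$ depends only on $c$ and $d$. Every pseudocodeword of $G$, extended by zeros, is a pseudocodeword of the new graph.
\end{proposition}
\begin{proof}
The checks of $G$ lack $d|R|-cn=dh$ edges in total, for an integer $h\le cn$. Add a disjoint $(1/4,c,d)$-graph on $An$ new variables, where $A\ge\max\{cd,1/\alpha\}$ is an integer. Delete $h$ of its checks with disjoint neighborhoods, and use their $dh$ neighbors to supply the missing edges.

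Each new variable loses at most one new check. So a set $B$ of at most $n$ new variables has at least $(3c/4-1)|B|\ge\epsilon c|B|$ neighbors among the remaining new checks. The old variables keep their neighborhoods, and both claims follow (we use the proposition only with $K_0\le n$).
\end{proof}

The main gadget is a layered graph whose weights drop by a fixed factor from layer to layer, as in the canonical completion of Koetter and Vontobel \cite{VK05}. We choose the degrees so that every variable owns $a$ of its checks. In the language of \cite{Vid12}, the gadget comes with an $a$-matching.

\begin{definition}[Towers]\label{def:tower}
Let $c=a+b$ with $a>b\ge1$, and let $q,w\ge2$ and $f\ge1$ be integers. An \emph{$(a,q,f,w)$-tower} over $D$ is a set $T=T_0\cup\dots\cup T_{m-1}$ of new variables, with the following checks.
\begin{enumerate}
\item Order $T_0$ cyclically. Each variable of $T_0$ shares a check of degree two with each of the next $b$ variables, and \emph{owns} these $b$ checks.
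\item Each variable of $T_0$ is adjacent to, and owns, $a-b$ further checks. Each variable of $T_i$, $i\ge1$, is adjacent to, and owns, $a$ checks. We call all of these \emph{down-checks}.
\item For $i<m-1$, the variables of $T_{i+1}$ are joined to the down-checks of $T_i$ by a $(b,q)$-regular graph.
\item The variables of $D$ are joined to the down-checks of $T_{m-1}$ by an $(f,w)$-regular graph.
\end{enumerate}
The \emph{weight} $x$ is $1$ on $D$ and $wq^{m-1-i}$ on $T_i$. The \emph{surplus} of the tower is $x(T_0)-x(T\setminus T_0)$.
\end{definition}

Every variable of a tower has degree $c$ and owns $a$ checks, and no check has two owners. The pseudocodeword condition holds at every check of the tower, since the weight of the owner equals the total weight of the other neighbors. For $1/2<z<1$ define
\[
\beta(z)=\frac{2\big(\frac{1-z}{z}\big)^{m-1}-1}{2z-1}.
\]
Since $\eta\beta(\epsilon)=(2\lambda^{1-m}-1)/(\lambda-1)$, we have
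\begin{equation}\label{eq:beta}
\eta\beta(\epsilon)>1\ \text{ if }\epsilon<\epsilon_m,\qquad\qquad\eta\beta(\epsilon)=1\ \text{ if }\epsilon=\epsilon_m .
\end{equation}

\begin{proposition}\label{prop:tower}
An $(a,q,f,w)$-tower has surplus $\beta(a/c)\cdot fn_0/c$, and
\[
|T_0|\le\frac{fn_0}{(a-b)\,wq^{m-1}} .
\]
\end{proposition}
\begin{proof}
Let $\Lambda=a/b$. Counting the edges between consecutive layers gives $x(T_1)=(\Lambda-1)x(T_0)$, and $x(T_{i+1})=\Lambda x(T_i)$ for $i\ge1$. Hence $x(T)=\Lambda^{m-1}x(T_0)$.

Next we count the edges at $D$. For $m=1$ we get $fn_0=(a-b)x(T_0)$. For $m\ge2$ we get $fn_0=a\,x(T_{m-1})=a(\Lambda-1)\Lambda^{m-2}x(T_0)$. In both cases $fn_0=(a-b)x(T)$. The surplus equals $(2\Lambda^{1-m}-1)x(T)$, and $|T_0|\le x(T)/(wq^{m-1})$. Both claims follow.
\end{proof}

The errors will be the top layers $T_0$ of the towers. By Theorem \ref{thm:cone}, the transmitted codeword is not an optimum once the total surplus exceeds $x(D)=n_0$. In both proofs below, $a=\lceil\epsilon c\rceil$ and $b=c-a$.

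\begin{proof}[Proof of Theorem \ref{thm:tight}, part 1]
By \eqref{eq:beta} there is $0<\gamma<\eta$ with $(\eta-\gamma)\beta(\epsilon)>1$. Let $g=\lceil\gamma c\rceil$ and $q=d-1$. Take an $(a,q,b-g,q)$-tower over $D$, and join $D$ to new checks by a $(\gamma,a+g,2)$-graph. All variables have degree $c$, all checks have degree at most $d$, and $x$ is a pseudocodeword. For large $c$, Lemma \ref{lem:random} applies with $\alpha=\gamma/24$.

Let $|S|\le K_0=\gamma n_0/24$. The variables of $S\cap T$ own $a|S\cap T|$ checks. The set $S\cap D$ has at least $(1-\gamma)(a+g)|S\cap D|\ge a|S\cap D|$ neighbors outside the tower. So $|N(S)|\ge\epsilon c|S|$.

By Proposition \ref{prop:tower}, the surplus divided by $n_0$ tends to $(\eta-\gamma)\beta(\epsilon)>1$ as $c\to\infty$, independently of $d$. Thus for large $c$ the set $U=T_0$ satisfies $x(U)>\|x\|/2$. Its size is at most $n_0/((2\epsilon-1)q^m)=O(K_0/d^m)$.

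Finally, apply Proposition \ref{prop:regular}, and let $\delta$ be $K_0$ divided by the length of the resulting code. This ratio does not depend on $n_0$.
\end{proof}

At $\epsilon=\epsilon_m$, the surplus of a single tower falls just short of $n_0$. We make up the difference with a second, lighter tower. Its checks have only about $\sqrt d$ neighbors in $D$, so the edges that lead to them still contribute to the expansion of $D$.

\begin{proof}[Proof of Theorem \ref{thm:tight}, part 2]
By \eqref{eq:beta}, $\beta(\epsilon)=1/\eta$. Fix $\epsilon'\in(\epsilon,1)$ with $\beta(\epsilon')\ge1/(2\eta)$, and fix $0<\gamma\le1/8$ with $(1-\gamma)\epsilon'\ge\epsilon$. Put
\[
s=\lfloor\sqrt{d-1}\rfloor,\qquad a'=\lceil\epsilon'c\rceil,\qquad f=\lceil8c/s\rceil,\qquad g=\lceil\gamma f+c/s\rceil .
\]
Then $g\le2c/s+2$ and $c/s=\Theta(d^{1/6})$. The graph consists of three parts.
\begin{itemize}
\item An $(a,s^2,b-g,s^2)$-tower $T$ over $D$.
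\item An $(a',s^2,f,s)$-tower $T'$ over $D$. In step 4 of Definition \ref{def:tower} we use a $(\gamma,f,s)$-graph, in which the down-checks of each variable of $T'_{m-1}$ form one bundle. A bundle has at least $2a'-c\ge f$ checks.
\item A $(1/s,\ a+g-f,\ 2)$-graph between $D$ and new checks.
\end{itemize}
All variables have degree $c$, all checks have degree at most $s^2+1\le d$, and $x$ is a pseudocodeword. For large $d$, both uses of Lemma \ref{lem:random} fall under its first case. So both apply to all sets of size at most $K_0=\gamma n_0/(12s)$.

Let $|S|\le K_0$ and $B=S\cap D$. We count the neighbors of $S$ in the three parts separately. In the first there are at least $a|S\cap T|$. In the second, $S\cap T'$ owns $a'|S\cap T'|$ checks, and those among them that are adjacent to $D$ form a union of bundles. By Lemma \ref{lem:random}, $S$ has at least $(1-\gamma)(a'|S\cap T'|+f|B|)$ neighbors there. In the third there are at least $(1-1/s)(a+g-f)|B|$. Now $(1-\gamma)a'\ge\epsilon c$, and
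\[
(1-\gamma)f+(1-1/s)(a+g-f)\ge a+g-\gamma f-c/s\ge a .
\]
Hence $|N(S)|\ge\epsilon c|S|$.

By Proposition \ref{prop:tower}, the total surplus divided by $n_0$ is
\[
\beta\Big(\frac ac\Big)\frac{b-g}{c}+\beta\Big(\frac{a'}c\Big)\frac fc\ \ge\ \frac1\eta\Big(\eta-\frac2s\Big)+\frac1{2\eta}\cdot\frac8s-O\Big(\frac1c\Big)=1+\frac{2}{\eta s}-O\Big(\frac1c\Big).
\]
This exceeds $1$ for large $d$, so $U=T_0\cup T_0'$ satisfies $x(U)>\|x\|/2$. Since $f/c=O(1/s)$, the same proposition bounds both $|T_0|$ and $|T_0'|$ by $O(n_0/s^{2m})$. Thus
\[
|U|=O(K_0/s^{2m-1})=O(K_0/d^{m-1/2}).
\]
We finish with Proposition \ref{prop:regular}, as in part 1.
\end{proof}

\subsection{Proof of Lemma \ref{lem:random}}\label{sec:random}
Split the checks into $f$ groups of size $n_0/t$, and give each check $t$ sockets. For each group independently, match its sockets with the variables uniformly at random. The graph is $(f,t)$-regular, and the checks in one group have disjoint neighborhoods.

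Fix a set $B$ of size $k$, where $1\le k\le\alpha n_0$, and a union $J$ of $h$ bundles. Let $M=fk+|J|$, so that $M\ge f(k+h)$. Reveal the edges of $B$ one at a time. Call an edge \emph{wasted} if it ends in $J$ or at a check reached earlier. Then $|N(B)\cup J|$ is $M$ minus the number of wasted edges.

Consider an edge into a group that contains $r$ checks of $J$. Given the past, it is wasted with probability at most $t(r+k)/(n_0-k)\le2t(r+k)/n_0$. These bounds sum to $2tkM/n_0$ over the edges of $B$. By the Chernoff bound, at least $\gamma M$ edges are wasted with probability at most
\[
\pi^{\gamma M}\le\pi^{\gamma f(k+h)},\qquad\text{where}\quad\pi=\frac{2etk}{\gamma n_0}\le\frac12 .
\]

There are at most $n_0$ bundles. So the number of pairs $(B,J)$ with given $k$ and $h$ is at most
\[
\binom{2n_0}{k+h}\le\Big(\frac{2en_0}{k}\Big)^{k+h}\le\Big(\frac{30t}{\gamma\pi}\Big)^{k+h}.
\]
In both cases of the lemma, $30t\gamma^{-1}\pi^{\gamma f-1}\le1/4$. In the first case this follows from $\pi\le1/2$. In the second it follows from $\pi\le\gamma/(120t)$ and $\gamma f\ge2$. The probability that some pair violates the lemma is therefore at most $\sum_{k\ge1,\,h\ge0}4^{-k-h}=4/9<1$. \qed

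\section{Proof of Theorem \ref{thm:mp}}\label{sec:mp}
We place the errors among many correct bits that see exactly the same messages. Symmetry arguments of this kind go back to Angluin \cite{Ang80}. The work lies in keeping the graph an expander.

Fix $\epsilon'\in(\epsilon,\epsilon_m)$ and $\gamma>0$ with $(1-\gamma)\epsilon'>\epsilon$. Let $a=\lceil\epsilon'c\rceil$, $b=c-a$, $\Lambda=a/b$ and $t=4c$. Fix $c$ so large that
\[
\Lambda^m\le2,\qquad(1-\gamma)a-1\ge\epsilon c,\qquad2^{\gamma a}\ge240t/\gamma .
\]
Let $q=d-1$, and let $u$ be a large and sufficiently divisible integer. The variables form layers $V_1,\dots,V_m$, with subsets $U_i\subset V_i$, where
\[
|U_i|=\Lambda^{i-1}u,\qquad|V_i|=q^i|U_i| .
\]
The error set is $U=U_1\cup\dots\cup U_m$. Put $D=V_m\setminus U_m$ and $n_0=|D|$. The checks form layers $R_0,\dots,R_m$, as follows.

\begin{enumerate}
\item $R_0$ consists of $bu$ checks. For $1\le i<m$, each variable of $V_i$ is adjacent to, and owns, $a$ checks, and these make up $R_i$. A check is \emph{marked} if it lies in $R_0$ or its owner lies in $U$. For $0\le i<m$, the layer $R_i$ has $b|U_{i+1}|$ marked checks, and $q|R_i|=b|V_{i+1}|$.

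\item For $0\le i<m$, join $V_{i+1}$ to $R_i$ by a $(b,q)$-regular graph in which each marked check has exactly one neighbor in $U_{i+1}$, and the other checks have none. The counts in step 1 allow this.

\item Take a $(\gamma,a,t)$-graph on $D$. Take also an $a$-regular graph on the vertex set $U_m$, and put a new check on each of its edges. We call these $a|U_m|/2$ checks \emph{pair checks}. Delete $(t-2)a|U_m|/(2t)$ checks with disjoint neighborhoods from the $(\gamma,a,t)$-graph. This is possible for large $d$, since $n_0=(q^m-1)|U_m|$. Distribute the neighbors of the deleted checks among the pair checks, $t-2$ to each. The layer $R_m$ consists of the pair checks and the remaining checks of the $(\gamma,a,t)$-graph. The graph between $V_m$ and $R_m$ is $(a,t)$-regular.
\end{enumerate}

All variables have degree $c$. For large $d$, all checks have degree at most $d$, and $n\le2n_0$. The number of checks is at most $bn/q+an/t\le n/2$, so the rate is at least $1/2$. Also $|U|\le m|U_m|\le mn/q^m$.

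\begin{proposition}
This graph is a $(c,\epsilon,\delta)$-expander for $\delta=\gamma/(96c)$.
\end{proposition}
\begin{proof}
Let $|S|\le\delta n$, so that $|S|\le\gamma n_0/(12t)$. We split $S$ into three parts, and count their neighbors in three disjoint sets of checks.

Each variable of $V_i\setminus U_i$, $i<m$, owns $a$ unmarked checks. The set $S\cap D$ has at least $((1-\gamma)a-1)|S\cap D|$ neighbors among the remaining checks of the $(\gamma,a,t)$-graph, because each variable lost at most one of them.

For $S\cap U$ we share out the marked checks and the pair checks fractionally. Let $\sigma_i=\Lambda^{m+1-i}/2$ for $1\le i\le m+1$. These numbers lie in $[1/2,1]$, because $\Lambda^m\le2$. A marked check of $R_{i-1}$ gives the share $\sigma_i$ to its neighbor in $U_i$, and the share $1-\sigma_i$ to its owner, if it has one. A pair check gives $1/2=1-\sigma_{m+1}$ to each of its two neighbors in $U_m$. No check gives more than $1$ in total, and each variable of $U_i$ receives
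\[
b\sigma_i+a(1-\sigma_{i+1})=a .
\]
So $S\cap U$ has at least $a|S\cap U|$ neighbors among these checks. Adding the three counts gives $|N(S)|\ge\epsilon c|S|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mp}]
Each check of $R_0$ has one neighbor in $U$, and every other check has zero or two. So the unsatisfied checks are exactly those of $R_0$. The initial state of a node therefore depends only on its class in the partition $V_1,\dots,V_m,R_0,\dots,R_m$.

By construction, the number of neighbors that a node has in any given class also depends only on its own class. By induction on the rounds, the state of a node depends only on its class, and a message depends only on the classes of its sender and its receiver. The decoder thus flips all of $V_m$ or none of it. Since $\emptyset\ne U_m\ne V_m$, it does not correct $U$.
\end{proof}

\end{document}
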